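# A Short Proof That the Cross-Match Statistic Estimates Henze–Penrose Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-match statistic counts the pairs with unequal labels in a minimum weight matching of two pooled samples. We give a short, complete proof that, after rescaling, it converges almost surely to the Henze–Penrose divergence. The proof uses one exchange of two edges, Lusin's theorem and Hoeffding's inequality. It covers arbitrary densities in every dimension. It does not need the stability assumption of Yasaei Sekeh, Oselio and Hero, which we show to be false in general.

## 1. Introduction

Divergences between class distributions measure how hard a classification problem is. The Henze–Penrose (HP) divergence is especially useful, because it controls the best achievable error and can be estimated from a graph on the data.

Let a label $y\in\{0,1\}$ have prior probabilities $c_0,c_1>0$, and let the feature vector have density $p_y$ on $\mathbb R^d$. Write $p=c_0p_0+c_1p_1$. The Bayes error rate is $\epsilon=\int\min\{c_0p_0,c_1p_1\}$, and the HP-divergence is

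$$
D_c(p_0,p_1)=\frac1{4c_0c_1}\left[\int_{\{p>0\}}\frac{(c_0p_0-c_1p_1)^2}{p}-(c_0-c_1)^2\right].\tag{1}
$$

With $u_c=4c_0c_1D_c+(c_0-c_1)^2$, the two are related by $1-\sqrt{u_c}\le2\epsilon\le1-u_c$, see [2].

The main theorem of Yasaei Sekeh, Oselio and Hero [1] states that Rosenbaum's cross-match statistic [3] gives a strongly consistent estimator of $D_c$. It assumes that inserting two points changes the statistic by a bounded amount. In this paper we prove the same conclusion without that assumption, by a simpler argument than the earlier ones known to us.

The argument rests on the fact that the edges of a matching are disjoint. If labels are drawn independently, the statistic is a sum of independent indicators once the positions are given. Its deviations are then exponentially unlikely, and they remain so after conditioning on the class sizes.

Section 2 reviews earlier proofs and credits the ideas we use. Section 3 sets up the statistic, and Section 4 contains the whole proof. Section 5 gives two examples, and Section 6 concludes.

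## 2. Related Work

Henze and Penrose [5] found the almost sure limit of the Friedman–Rafsky spanning tree statistic [4]. They Poissonize the samples, treat the labels as independent marks, and compute the limiting mean at Lebesgue points of the densities. The proof outlined in [1] follows this route and ends with convergence of the mean.

The closest work is by Arias-Castro and Pelletier [6], who obtained the almost sure limit for Euclidean matchings in dimension $d\ge2$, with no stability hypothesis. Their proof has three parts:

1. A comparison matching, built on a hierarchy of dyadic partitions, shows that most edges have length $O(N^{-1/d})$ in a sample of size $N$.
2. Lebesgue differentiation at that scale identifies the limiting mean.
3. The rest, including Poissonization and almost sure convergence, is referred to the proof in [5].

Agarwal, Mukherjee, Bhattacharya and Zhang [7] adapt this argument to several classes.

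Our proof needs no rate for the edge lengths, so the first part becomes a pigeonhole argument on one fixed partition. The second becomes uniform continuity on a compact set. The third becomes Hoeffding's inequality and division by a binomial probability. We use no result from [1] or [5]–[7], and we never compare the matchings of two different point sets.

The individual ideas have precedents. Conditional independence of the labels comes from [5]. For matchings, conditioning on the pooled sample and on the class sizes appears in the central limit analysis of [7]. Limiting long edges by a two-edge exchange is familiar from the 2-opt heuristic for tours [8, 9]. Lusin's theorem is used in the same way for nearest neighbors in [10, 11], and the binomial estimate belongs to the method of types [12]. Our contribution is to combine these into a short proof.

## 3. The Cross-Match Test Statistic

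Take $N\ge2$ distinct points $z_1,\dots,z_N\in\mathbb R^d$ with labels $y_1,\dots,y_N\in\{0,1\}$. Samples from densities are almost surely distinct. An *optimal matching* $M^*$ is a set of $\lfloor N/2\rfloor$ disjoint pairs $\{i,j\}$ that minimizes $\sum\|z_i-z_j\|$. For odd $N$ one point is left over, namely the partner of the ghost point in [1].

As in [1], the matching is a function of the unlabeled point set. To break ties, sort the points lexicographically and take the first minimizer in a fixed list of matchings. The *cross-match statistic* is

$$
\mathcal A=\sum_{\{i,j\}\in M^*}(y_i-y_j)^2.\tag{2}
$$

It does not depend on the order in which the labeled points are listed.

## 4. HP-Divergence Estimation

Let $X_1,X_2,\dots$ have density $p_1$ and label $1$, and let $U_1,U_2,\dots$ have density $p_0$ and label $0$, with all points independent. Write $\mathcal A_{m,n}$ for the statistic of $X_1,\dots,X_m,U_1,\dots,U_n$, and put $N=m+n$.

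Let $\eta=c_1p_1/p$ be the posterior probability of label $1$, with $\eta=0$ where $p=0$, and set

$$
\theta=\int\eta(1-\eta)\,p .
$$

The integral in (1) equals $\int(1-2\eta)^2p=1-4\theta$, and $(c_0-c_1)^2=1-4c_0c_1$. Hence

$$
D_c(p_0,p_1)=1-\frac{\theta}{c_0c_1},\tag{3}
$$

and our task is to show that $\mathcal A_{m,n}/N\to\theta$. We use two textbook results.

- **Hoeffding's inequality** [13]. If $S$ is a sum of at most $N$ independent $[0,1]$-valued variables and $t>0$, then each of the events $S-ES>tN$ and $ES-S>tN$ has probability at most $e^{-2t^2N}$.
- **Lusin's theorem** [14, §1.2]. If $\mu$ is a Borel probability measure on $\mathbb R^d$, $f$ is a real Borel function and $t>0$, then there is a compact set $K$ with $\mu(K)\ge1-t$ such that $f|_K$ is continuous.

The first lemma is the only place where optimality of the matching is used.

**Lemma 1.** *Let $K\subset\mathbb R^d$ be compact and let $\delta>0$. There is a constant $C=C(K,\delta)$ such that every optimal matching has at most $C$ edges of length greater than $\delta$ with both ends in $K$.*

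**Proof:** Partition $K$ into finitely many cells of diameter at most $\delta$, say $k$ of them. Suppose two edges $\{a,b\}$ and $\{a',b'\}$, both longer than $\delta$, have $a,a'$ in one cell and $b,b'$ in another. Replacing them by $\{a,a'\}$ and $\{b,b'\}$ shortens the matching, which is impossible. So each pair of cells carries at most one such edge, and we may take $C=k^2$. $\square$

We next treat random class sizes. Let $(Z_i,y_i)$, $1\le i\le N$, be i.i.d., where $P(y_i=1)=c_1$ and $Z_i$ has density $p_{y_i}$ given $y_i$. Equivalently, $Z_i$ has density $p$, and $y_i$ is Bernoulli with mean $\eta(Z_i)$ given $Z_i$. Write $\mathcal A_N$ for the statistic of this sample.

**Lemma 2.** *For every $t>0$ and all sufficiently large $N$,*

$$
P\big(|\mathcal A_N-N\theta|>5tN\big)\le5e^{-2t^2N}.
$$

**Proof:** Put $\eta_i=\eta(Z_i)$ and $v_i=\eta_i(1-\eta_i)$. Given $Z_1,\dots,Z_N$, the matching is fixed and the labels are independent, with means $\eta_i$ and variances $v_i$. Since the edges are disjoint, the terms of (2) are conditionally independent, with means $v_i+v_j+(\eta_i-\eta_j)^2$. The conditional mean $\bar{\mathcal A}$ of $\mathcal A_N$ is therefore

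$$
\bar{\mathcal A}=V+R-r,\qquad V=\sum_{i=1}^Nv_i,\qquad R=\sum_{\{i,j\}\in M^*}(\eta_i-\eta_j)^2.\tag{4}
$$

Here $r\in[0,\frac14]$ is the value of $v_i$ at the unmatched point, and $r=0$ if $N$ is even. Note that $EV=N\theta$.

By Lusin's theorem, choose a compact $K$ with $P(Z_1\notin K)\le t$ such that $\eta|_K$ is continuous. By uniform continuity, choose $\delta>0$ so that $(\eta(x)-\eta(x'))^2\le t$ whenever $x,x'\in K$ and $\|x-x'\|\le\delta$. Neither choice depends on $N$.

Let $T$ be the number of sample points outside $K$, so that $ET\le tN$. At most $T$ edges have an end outside $K$, and by Lemma 1 at most $C$ other edges are longer than $\delta$. Each of these adds at most $1$ to $R$, and each remaining edge adds at most $t$. Thus

$$
0\le R\le T+C+tN/2.\tag{5}
$$

Apply Hoeffding's inequality to $\mathcal A_N$ given the positions, and to the i.i.d. sums $V$ and $T$. Outside an event of probability at most $5e^{-2t^2N}$,

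$$
|\mathcal A_N-\bar{\mathcal A}|\le tN,\qquad|V-N\theta|\le tN,\qquad T\le2tN.
$$

Then (4) and (5) give $|\mathcal A_N-N\theta|\le\frac92tN+C+\frac14$, which is at most $5tN$ for large $N$. $\square$

Conditioning on the class sizes now gives Theorem 1 of [1], without its Assumption 1.

**Theorem 1.** *Let $d\ge1$ and let $p_0,p_1$ be any densities on $\mathbb R^d$. Almost surely, along every sequence $m,n\to\infty$ with $m/N\to c_1$ and $n/N\to c_0$,*

$$
1-\frac N{mn}\,\mathcal A_{m,n}\longrightarrow D_c(p_0,p_1).
$$

**Proof:** Given any label vector with exactly $m$ ones, the $Z_i$ are independent, $m$ of them with density $p_1$ and $n$ with density $p_0$. So $\mathcal A_{m,n}$ has the law of $\mathcal A_N$ conditioned on the event $B=\{\sum_iy_i=m\}$.

Fix $t>0$, and let $I_t$ be the set of pairs $m,n\ge1$ with $c_1\ge e^{-t^2}m/N$ and $c_0\ge e^{-t^2}n/N$. For such a pair,

$$
P(B)=\binom Nmc_1^mc_0^n\ \ge\ e^{-t^2N}\binom Nm\Big(\frac mN\Big)^m\Big(\frac nN\Big)^n\ \ge\ \frac{e^{-t^2N}}{N+1},
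$$

because $m$ is the most likely of the $N+1$ values of a $\mathrm{Binomial}(N,m/N)$ variable. By Lemma 2, for $(m,n)\in I_t$ with $N$ large,

$$
P\big(|\mathcal A_{m,n}-N\theta|>5tN\big)\le\frac{5e^{-2t^2N}}{P(B)}\le5(N+1)e^{-t^2N}.\tag{6}
$$

Fewer than $N$ pairs have sum $N$, so these probabilities are summable over $I_t$. By the Borel–Cantelli lemma, almost surely $|\mathcal A_{m,n}/N-\theta|\le5t$ for all but finitely many pairs in $I_t$. This holds simultaneously for $t=1,\frac12,\frac13,\dots$.

Every sequence in the statement eventually lies in each $I_t$, so $\mathcal A_{m,n}/N\to\theta$ along it. Since $N^2/(mn)\to1/(c_0c_1)$, the theorem follows from (3). $\square$

## 5. Examples

Neither example is needed for Theorem 1.

**Failure of stability.** Assumption 1 of [1] asks for a constant $k_d$ such that inserting two points changes $\mathcal A$ by at most $k_d$. No such constant exists in any dimension.

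Place points at $1,2,\dots,4k$ on a coordinate axis, with labels $0,0,1,1,0,0,1,1,\dots$. All distances are at least $1$, and exactly one complete matching has all its edges of length $1$. The unique optimum is therefore $\{1,2\},\{3,4\},\dots$, and $\mathcal A=0$. Now insert points at $0$ and $4k+1$, with any labels. The unique optimum becomes $\{0,1\},\{2,3\},\dots$, and $\mathcal A\ge2k-1$.

Both optima are strict, so they persist under small perturbations in $\mathbb R^d$. Such configurations thus have positive probability whenever both densities are positive everywhere, as Gaussian densities are.

**A Bayes error bound free of dimension.** In the i.i.d. model, $R\ge0$ in (4) gives $\bar{\mathcal A}\ge V-\frac14$. The lower Hoeffding bounds for $\mathcal A_N$ and $V$ then give $\mathcal A_N\ge N\theta-2tN-\frac14$ with probability at least $1-2e^{-2t^2N}$. Also $\epsilon\le2\theta$, because $\min\{\eta,1-\eta\}\le2\eta(1-\eta)$. With at least the same probability,

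$$
\epsilon\le\frac{2\mathcal A_N}N+4t+\frac1{2N}.
$$

This holds for every $N\ge2$, every $t>0$, every dimension and all densities.

## 6. Conclusion

The cross-match estimator of HP-divergence is strongly consistent for all densities in every dimension, with no stability assumption. The proof uses only that the matching ignores the labels, has disjoint edges covering all but at most one point, and cannot be shortened by exchanging two edges. It also gives the exponential bound (6).
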